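# Global optimality conditions for mixed integer nonlinear programming problems, with a logarithmic gap in the quadratic case

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a twice continuously differentiable function of $n$ bounded continuous and integer variables. The necessary global optimality condition of Quan and Li bounds the Hessian above by a diagonal matrix and discards the concave remainder. We construct explicit diagonal matrices that control this remainder. Under upper or lower Hessian bounds on the box, they give a stronger necessary condition and a more general sufficient condition. For quadratic objectives, the two conditions differ only by the factor $4+\ln(2n^2+n)$ in the size of the remainder, whatever the gradient and the ranges of the variables. Under the Gap Exponential Time Hypothesis, no polynomial-time condition achieves a factor $o(\log n)$. Unless P = NP, none achieves a constant factor.

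**Keywords:** Global optimality conditions; Mixed integer nonlinear programming; Box constraints; Hardness of approximation

(2020 MSC 90C46, 90C26, 90C11, 68Q17)

## 1 Introduction

The problem studied here is

$$
(\mathrm{MINP})\quad\begin{cases}\min f(x),\\ \text{s.t. } x_i\in S_i:=[u_i,v_i],\ i\in M,\\ \phantom{\text{s.t. }}x_j\in S_j:=\{p_j,p_j+1,\dots,q_j\},\ j\in N.\end{cases}
$$

The sets $M,N$ partition $\{1,\dots,n\}$, the bounds $u_i<v_i$ are real, and the bounds $p_j<q_j$ are integers. We write $S$ for the feasible set and $\bar S$ for its convex hull, and assume that $f$ is twice continuously differentiable near $\bar S$.

Deciding whether a given $\bar x\in S$ is a global minimizer is coNP-hard already for quadratic $f$. One therefore looks for tractable necessary conditions and tractable sufficient conditions that are as close to each other as possible.

Beck and Teboulle [1] gave such conditions for binary quadratic problems. Jeyakumar, Rubinov and Wu [2] treated box constraints, and Li, Wu and Quan [3] treated mixed integer quadratic problems. Jeyakumar, Li and Srisatkunarajah [4] used separable polynomial approximations. Quan and Li [5] considered MINP itself. For a diagonal matrix $Q$, let

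$$
h(x)=f(\bar x)+\nabla f(\bar x)^T(x-\bar x)+\tfrac12(x-\bar x)^TQ(x-\bar x).
$$

Their condition [NC] says that $\bar x$ minimizes the separable function $h$ on $S$. It is necessary for global optimality when $\nabla^2f\preceq Q$ on $\bar S$ [5, Theorem 2.1]. Together with $\nabla^2f\succeq Q$ on $\bar S$, it forms their sufficient condition [SC] [5, Theorem 3.1]. For quadratic $f$, further certificates come from semidefinite relaxations [6], which can be strengthened by products of bound constraints [7] and by split inequalities [8].

To compare conditions, suppose that $\nabla^2f\preceq Q$ and scale the concave remainder $f-h$:

$$
f_\theta=h+\theta(f-h),\qquad\theta\ge0. \tag{1}
$$

If [NC] holds, then $\bar x$ minimizes $f_\theta$ on $S$ up to some threshold $\theta^*$. The *gap* of a condition is the worst factor by which it misjudges $\theta^*$. Condition [NC] does not depend on $\theta$, so its gap is infinite. Examining all moves in at most $r$ coordinates leaves a gap of at least $n/r$ (Remark 1). Condition [SC] and the relaxations just mentioned leave a gap of at least $n/3$ (Example 3.2).

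The closest earlier results with a smaller loss concern the discrete case in which all coordinate moves have the same cost. Bollobás and Nikiforov [9] and Bilu and Linial [10] compared eigenvalues with values on indicator vectors, losing logarithmic factors. Bhaskara, Charikar, Manokaran and Vijayaraghavan [11] approximated the maximum of $d^TPd/\|d\|^2$ over $\{-1,0,1\}^n\setminus\{0\}$ within a polylogarithmic factor when $P\succeq0$. For unequal costs, a single eigenvalue bound can lose a factor of order $n$.

In this paper we obtain the gap $O(\log n)$ for arbitrary gradients, ranges and mixtures of variables. This holds when $f$ is quadratic, and more generally when $Q-\nabla^2f$ stays within a constant factor of a fixed positive semidefinite matrix. Section 2 strengthens the necessary condition of [5], and Section 3 gives the matching sufficient condition. Section 4 shows that, under the Gap Exponential Time Hypothesis, the order $\log n$ is the best possible for polynomial-time conditions. The same lower bound holds for the positive semidefinite ratio problem of [11]. We do not determine the best leading constant.

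## 2 Necessary conditions for global optimality in MINP

We begin with notation. For a matrix $A$, $A[J]$ is the principal submatrix on the index set $J$, and $A\preceq B$ means that $B-A$ is positive semidefinite. The indicator vector of $I$ is $\mathbf 1_I$, and $\|\cdot\|$ is the Euclidean or spectral norm. Fix $\bar x\in S$ and $Q=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$, and put

$$
g=\nabla f(\bar x),\quad T_i=S_i-\bar x_i,\quad T=S-\bar x,\quad c_i(t)=g_it+\tfrac12\alpha_it^2,\quad c(d)=\sum_{i=1}^nc_i(d_i).
$$

As shown in the proof of [5, Theorem 2.1], the condition of Quan and Li is equivalent to

$$
[\mathrm{NC}]\qquad c_i(t)\ge0\quad\text{for all }t\in T_i,\ i=1,\dots,n.
$$

Suppose that [NC] holds. We sort the possible steps by their cost. Consider the numbers $c_i(t)$ where either $i\in N$ and $t\in T_i$, or $i\in M$ and $t$ is an endpoint of $T_i$. Let $s_0$ be the least positive one, with $s_0=1$ if none is positive. Put $s_k=2^ks_0$, and let $K\ge0$ be the least integer with $s_K\ge\max_i\max_{T_i}c_i$. Set $\sigma_0=0$ and $\sigma_k=s_k/(2n)$ for $k\ge1$. For $k=0,\dots,K$, define

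$$
T_{k,i}=\{t\in T_i\setminus\{0\}: c_i(t)\le s_k\},\qquad J_k=\{i:T_{k,i}\ne\varnothing\},
$$

$$
\delta_{k,i}=\min_{t\in T_{k,i}}\frac{c_i(t)+\sigma_k}{t^2}\quad(i\in J_k),\qquad D_k=\operatorname{diag}(\delta_{k,i}:i\in J_k). \tag{2}
$$

Guessing the largest cost and rounding up the much smaller ones is a familiar device from knapsack approximation schemes.

The minimum in (2) is attained at some $t_{k,i}$, and we can arrange that

$$
c_i(t_{0,i})\in\{0,s_0\}\qquad(i\in J_0). \tag{3}
$$

For $i\in N$, this is clear from the definition of $s_0$. For $i\in M$, condition [NC] forces $g_it\ge0$ on $T_i$. The quotient in (2) then equals $\alpha_i/2+|g_i|/|t|+\sigma_k/t^2$, so it is minimized by an element of $T_{k,i}$ of largest modulus. Such an element is an endpoint of $T_i$ or has cost exactly $s_k$, which gives (3).

Finally, put

$$
\gamma_n=4+\ln(2n^2+n).
$$

**Theorem 2.1** (Necessary condition) Let $Q$ be diagonal and $P\succeq0$, and suppose that $\nabla^2f(x)\preceq Q-P$ for all $x\in\bar S$. If $\bar x$ is a global minimizer of MINP, then [NC] holds, and moreover

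$$
[\mathrm{NC}^*]\quad\begin{cases}c_i(t)\ge\frac12P_{ii}t^2,& t\in T_i,\ i=1,\dots,n,\\ P[J_k]\preceq\gamma_nD_k,& k=0,\dots,K.\end{cases}
$$

**Proof** Taylor's formula gives

$$
f(\bar x+d)-f(\bar x)\le c(d)-\tfrac12d^TPd\qquad(d\in T). \tag{4}
$$

Hence $\frac12d^TPd\le c(d)$ on $T$. Taking $d$ with one nonzero coordinate proves the first line of [NC\*], and therefore [NC].

*Step 1.* We prove a weighted form of the level-set estimates of [9, 10]. Let $B\succeq0$ be indexed by a set $J$, let $w_i>0$ for $i\in J$, and write $w(I)=\sum_{i\in I}w_i$. We claim that if $\mathbf 1_I^TB\mathbf 1_I\le w(I)$ for all $I\subseteq J$, then

$$
B\preceq\Big(2+\frac12\ln\frac{w(J)}{\min_iw_i}\Big)\operatorname{diag}(w). \tag{5}
$$

Write $|y|_B=(y^TBy)^{1/2}$, which is a seminorm. First let $y\ge0$, and number the indices so that $y_1\ge\dots\ge y_r$, where $r=|J|$. Put $y_{r+1}=0$, $W_0=0$ and $W_j=w_1+\dots+w_j$. Since $y=\sum_j(y_j-y_{j+1})\mathbf 1_{\{1,\dots,j\}}$, we have

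$$
|y|_B\le\sum_j(y_j-y_{j+1})\sqrt{W_j}=\sum_jy_j\big(\sqrt{W_j}-\sqrt{W_{j-1}}\big).
$$

For $j\ge2$, the Cauchy–Schwarz inequality gives

$$
\frac{(\sqrt{W_j}-\sqrt{W_{j-1}})^2}{w_j}=\frac1{w_j}\Big(\int_{W_{j-1}}^{W_j}\frac{dt}{2\sqrt t}\Big)^2\le\frac14\ln\frac{W_j}{W_{j-1}}.
$$

For $j=1$ the left side equals $1$. A second use of Cauchy–Schwarz yields

$$
|y|_B^2\le\Big(1+\frac14\ln\frac{w(J)}{\min_iw_i}\Big)\sum_iw_iy_i^2.
$$

For general $y$, apply this to the positive and negative parts and use $|y|_B^2\le2|y^+|_B^2+2|y^-|_B^2$. This proves (5).

*Step 2.* Fix $k$ with $J_k\neq\varnothing$. For $i,j\in J_k$, put

$$
t_i=t_{k,i},\qquad w_i=c_i(t_i)+\sigma_k=\delta_{k,i}t_i^2,\qquad B_{ij}=\tfrac12t_it_jP_{ij}.
$$

For $I\subseteq J_k$, let $d^I\in T$ have coordinates $t_i$ on $I$ and $0$ elsewhere. Then

$$
\mathbf 1_I^TB\mathbf 1_I=\tfrac12(d^I)^TPd^I\le c(d^I)\le w(I).
$$

Case 1. If $k\ge1$, then $\sigma_k\le w_i\le(2n+1)\sigma_k$. So the ratio in (5) is at most $2n^2+n$.

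Case 2. If $k=0$, then $w_i\in\{0,s_0\}$ by (3). When $w_i=0$ we have $B_{ii}=0$, so the $i$th row and column of $B$ vanish. On the remaining indices, if there are any, the ratio in (5) is at most $n$.

In both cases $B\preceq\frac12\gamma_n\operatorname{diag}(w)$. Multiplying on both sides by $\operatorname{diag}(1/t_i)$ gives $P[J_k]\preceq\gamma_nD_k$. ∎

***Remark* 1** For $P=0$, Theorem 2.1 is exactly [5, Theorem 2.1]. The first line of [NC\*] is a one-coordinate condition of the kind used in [1, 3]. The second line involves many coordinates at once, and this is unavoidable. Indeed, take $f_\theta(x)=\sum_ix_i-\theta(\sum_ix_i)^2$ on $\{0,1\}^n$. The origin is optimal only for $\theta\le1/n$, but no move in at most $r$ coordinates improves it when $\theta\le1/r$.

***Remark* 2** The proof is constructive. Suppose that the first line of [NC\*] holds, but $y^TP[J_k]y>\gamma_ny^TD_ky$. Applied to the vector $(y_i/t_i)$, Step 1 uses only the sets $\{i:w_i>0,\ \pm y_i/t_i\ge\eta\}$ with $\eta>0$. At most $n$ of these are nonempty. One of them must satisfy $\mathbf 1_I^TB\mathbf 1_I>w(I)$, and then $f(\bar x+d^I)<f(\bar x)$ by (4).

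**Example 2.2** Let $n=20$, with $x_i\in[0,1]$ for $i\le10$ and $x_i\in\{0,1\}$ for $i>10$, and let

$$
f(x)=\sum_ix_i-\frac3{10}\Big(\sum_ix_i\Big)^2-\frac1{10}\sum_ix_i^4 .
$$

Take $\bar x=0$, $Q=0$ and $P=\frac35\mathbf 1\mathbf 1^T$. Then $c_i(t)=t$, so [NC] holds. The function $f$ is concave and equals $0.3r(3-r)$ at a vertex with $r$ ones. Hence no change of at most three coordinates improves $\bar x$.

Here $K=0$ and $D_0=I$, and the largest eigenvalue of $P$ is $12>\gamma_{20}\approx10.71$. So [NC\*] rejects $\bar x$. Remark 2 produces the point $\mathbf 1$, where $f=-102$.

For polynomial objectives, a matrix condition holds with no Hessian bound beyond that of [5].

**Corollary 2.3** Let $f$ be a polynomial of degree at most $r$, where $r\ge2$, and let $\nabla^2f\preceq Q$ on $\bar S$. If $\bar x$ is a global minimizer of MINP, then [NC\*] holds with

$$
P=\frac{Q-\nabla^2f(\bar x)}{2(r-1)^2}.
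$$

**Proof** The proof of Theorem 2.1 uses only $P\succeq0$ and (4). For $d\in T$,

$$
f(\bar x+d)-f(\bar x)=c(d)-\int_0^1\psi(t)\,dt,\qquad\psi(t)=(1-t)\,d^T\big(Q-\nabla^2f(\bar x+td)\big)d.
$$

The polynomial $\psi$ has degree at most $r-1$ and is nonnegative on $[0,1]$. Markov's inequality for polynomials gives $|\psi'|\le2(r-1)^2\max\psi$ on $[0,1]$. Integrating over an interval of length $1/(2(r-1)^2)$ adjacent to a maximizer, we get

$$
\int_0^1\psi\ge\frac{\max\psi}{4(r-1)^2}\ge\frac{\psi(0)}{4(r-1)^2}=\tfrac12d^TPd.
$$

This is (4). ∎

## 3 Sufficient conditions for global optimality in MINP

The same matrices $D_k$, without the factor $\gamma_n$, certify global optimality.

**Theorem 3.1** (Sufficient condition) Let $\bar x\in S$. Suppose that for some diagonal matrix $Q$,

$$
[\mathrm{SC}^*]\quad\begin{cases}[\mathrm{NC}]\text{ holds},\\ \big(Q-\nabla^2f(x)\big)[J_k]\preceq D_k,\quad x\in\bar S,\ k=0,\dots,K.\end{cases}
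$$

Then $\bar x$ is a global minimizer of MINP.

**Proof** Let $d\in T$, and let $k\ge0$ be the least index such that $c_i(d_i)\le s_k$ for all $i$. Then $n\sigma_k\le c(d)$. This is clear for $k=0$, and for $k\ge1$ we have $n\sigma_k=s_{k-1}<\max_ic_i(d_i)\le c(d)$.

Every nonzero $d_i$ lies in $T_{k,i}$. Hence $d$ is supported on $J_k$, and (2) gives

$$
\sum_{i\in J_k}\delta_{k,i}d_i^2\le c(d)+n\sigma_k\le2c(d).
$$

By Taylor's formula, for some $\xi\in\bar S$,

$$
f(\bar x+d)-f(\bar x)=c(d)-\tfrac12d^T\big(Q-\nabla^2f(\xi)\big)d\ge c(d)-\tfrac12\sum_{i\in J_k}\delta_{k,i}d_i^2\ge0.\qquad∎
$$

***Remark* 3** Since $D_k\succeq0$, condition [SC] implies [SC\*] with the same $Q$. So Theorem 3.1 contains [5, Theorem 3.1]. We do not claim that it contains every semidefinite certificate. The next example shows that it can exceed the standard ones by a factor of order $n/\log n$.

**Example 3.2** Let $S=\{-1,0,1\}^n$, $\bar x=0$ and

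$$
f(x)=\frac12\sum_{i=1}^n4^ix_i^2+\varphi\Big(\sum_{i=1}^n2^ix_i\Big).
$$

Here $\varphi$ is any $C^2$ function with $\varphi'(0)=0$ and $\varphi''\ge\varphi''(0)=-\theta$, where $\theta>0$. Since $g=0$, condition [SC] requires $\nabla^2f(0)\succeq0$ whichever diagonal matrix is chosen. This means $\theta\le1/n$.

Take $Q=\operatorname{diag}(4^i)$. Condition [SC\*] holds if $\theta\sum_{i\in J_k}4^i/\delta_{k,i}\le1$ for every $k$. For $k=0$ the sum is $2$. For $k\ge1$, write $J_k=\{1,\dots,r\}$. Then $s_k\ge4^r/2$ and $\delta_{k,i}=4^i/2+s_k/(2n)$, so

$$
\sum_{i\in J_k}\frac{4^i}{\delta_{k,i}}\le\sum_{j\ge0}\frac2{1+4^j/(2n)}\le2\Big(\log_4(2n)+1+\frac43\Big)<\log_2n+6 .
$$

Thus [SC\*] certifies $\bar x$ for all $\theta\le1/(\log_2n+6)$.

Now let $\varphi(z)=-\theta z^2/2$. Since $(\sum_{i\in I}2^i)^2\le3\sum_{i\in I}4^i$ for every $I$, the origin is optimal for $\theta\le1/3$. In a semidefinite relaxation, $xx^T$ is replaced by a matrix $X\succeq xx^T$. The point $x=0$, $X_{ij}=2^{-i-j}$ satisfies this constraint and all linearized products of two bound constraints. It also satisfies all linearized split inequalities $(a^Tx-b)(a^Tx-b-1)\ge0$ with $a\in\mathbf Z^n$ and $b\in\mathbf Z$. Its objective value is $\frac12(n-\theta n^2)$. Hence these constraints together cannot certify the origin for any $\theta>1/n$.

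We now combine the two theorems. Assume [NC] and $\nabla^2f\preceq Q$ on $\bar S$, and let

$$
\theta^*=\sup\{\theta\ge0:\bar x\text{ minimizes }f_\theta\text{ on }S\}\in[0,\infty],
$$

with $f_\theta$ as in (1). We have $f\le h$ on $\bar S$, with equality at $\bar x$. So $\bar x$ minimizes $f_\theta$ exactly when $\theta\le\theta^*$, and it solves MINP exactly when $\theta^*\ge1$.

**Corollary 3.3** Suppose that [NC] holds and that $0\preceq P\preceq Q-\nabla^2f(x)\preceq\kappa P$ on $\bar S$ for some $\kappa\ge1$. Let

$$
\theta_0=\sup\{\theta\ge0:\theta P[J_k]\preceq D_k\text{ for }k=0,\dots,K\}.
$$

Then

$$
\theta_0/\kappa\le\theta^*\le\gamma_n\theta_0 .
$$

In particular, if $f$ is quadratic with Hessian $A\preceq Q$, this holds with $P=Q-A$ and $\kappa=1$.

**Proof** All the functions $f_\theta$ have gradient $g$ at $\bar x$, so they share the matrices $D_k$. Moreover $\theta P\preceq Q-\nabla^2f_\theta\preceq\theta\kappa P$. Apply Theorems 2.1 and 3.1 to $f_\theta$. ∎

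***Remark* 4** For quadratic $f$ and rational data, the conditions can be tested in polynomial time, even when the ranges are encoded in binary. The function $c_i$ and the quotient in (2) have boundedly many monotone pieces. So $s_0$ and each $\delta_{k,i}$ are found by comparing boundedly many candidates per coordinate, and $K$ is polynomial in the input length.

The only numbers that may be irrational are $\gamma_n$ and the $\delta_{k,i}$ with $i\in M$, which are algebraic of degree at most two. Round them up for the necessary test and down for the sufficient test. Since $\gamma_n<2\ln n+5.1$, this gives rational tests that lose a factor of at most $2\ln n+6$. For general $f$, the Hessian bounds must be supplied, as in [5].

## 4 Sharpness of the logarithmic gap

Consider deterministic algorithms that accept or reject rational data $(S,f,\bar x,Q)$, where $f$ is quadratic, $\nabla^2f\preceq Q$, and [NC] holds.

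- A *necessary test with gap* $\gamma(n)$ accepts if $\theta^*\ge1$ and rejects if $\theta^*<1/\gamma(n)$.
- A *sufficient test with gap* $\gamma(n)$ rejects if $\theta^*<1$ and accepts if $\theta^*\ge\gamma(n)$.

By Remark 4, polynomial-time tests of both kinds exist with gap $2\ln n+6$.

Call a 3-CNF formula with $\nu$ clauses *$\delta$-unsatisfiable* if every assignment violates at least $\delta\nu$ clauses. By the PCP theorem [12], for some $\delta>0$ it is NP-hard to distinguish satisfiable formulas from $\delta$-unsatisfiable ones. The Gap Exponential Time Hypothesis (Gap-ETH) [13, 14] asserts that, for some $\delta,\varepsilon_0>0$, this cannot be done in time $O(2^{\varepsilon_0\nu})$.

**Theorem 4.1** (Lower bound for the gap) Suppose that a polynomial-time necessary or sufficient test with gap $\gamma(n)$ exists, even if only for $S=\{0,1\}^n$, $\bar x=0$ and $Q=0$.

(i) If $\gamma(n)=O(1)$, then P = NP.

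(ii) If $\gamma(n)=O((\log n)^{1-\varepsilon})$ for some $\varepsilon\in(0,1)$, then every problem in NP can be solved in quasi-polynomial time.

(iii) If $\gamma(n)=o(\log n)$, then Gap-ETH is false.

The theorem rests on the following reduction. Encoding labelings in a subspace and testing them with random sums follows Guruswami et al. [15] and Briët, Regev and Saket [16]. The product argument in Step 2 is that of Dinur and Steurer [17]. Unordered tuples are used to save space, as in [14]. The logarithmic gap comes from combining tests at many sparsity levels in Step 3.

**Proposition 4.2** For each $\delta\in(0,1)$ there are an integer $m_0$ and a rational $\beta>0$ with the following property. Given a 3-CNF formula with $\nu$ clauses and an integer $m\ge m_0$, one can construct a rational matrix $P\succeq0$ of order $n$, where

$$
2^m\le n\le2^{16m}\binom{\nu+m-1}{m},
$$

in time polynomial in $n$ and $\nu$, such that:

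(a) if the formula is satisfiable, then $d^TPd\ge\beta m\|d\|^2$ for some nonzero $d\in\{0,1\}^n$;

(b) if it is $\delta$-unsatisfiable, then $d^TPd\le\|d\|^2$ for all $d\in\{-1,0,1\}^n$.

**Proof** The bounds of MINP play no part here, so we reuse their letters.

*Step 1: a subspace.* Let $V$ be the set of clauses, and let $\Sigma=\{1,\dots,7\}$. For each clause, list the satisfying assignments of its variables under the labels $a\in\Sigma$, with repetitions if needed. A vector $b\in\mathbf R^{V\times\Sigma}$ has one block for each clause.

Put $V_0=V$. For a Boolean variable $e$ of the formula, let $V_e$ be the set of clauses containing it. Define

$$
(Y_0b)_v=\sum_{a\in\Sigma}b(v,a)\quad(v\in V_0),\qquad(Y_eb)_v=\sum_{a\text{ sets }e\text{ true}}b(v,a)\quad(v\in V_e).
$$

Let $C_e$ be the averaging matrix on $V_e$, with all entries $1/|V_e|$. Summing over $e=0$ and all variables, put

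$$
L^+=\sum_eY_e^TY_e,\qquad L^-=\sum_eY_e^TC_eY_e,\qquad L=L^+-L^-,\qquad H=\ker L.
$$

Then $0\preceq L\preceq L^+$. The matrix $L^+$ is block diagonal, with $7\times7$ blocks whose entries lie in $[0,4]$. Write $L^+=\Delta+E$, where $\Delta$ is its diagonal part. We have $\|L\|\le28$ and $\|E\|\le24$.

A choice of one label $a_v$ for each clause has an indicator vector $\chi\in\{0,1\}^{V\times\Sigma}$. If the labels come from a satisfying assignment of the formula, then every $Y_e\chi$ is constant, so $\chi\in H$.

For the rest of Steps 1 and 2, suppose that the formula is $\delta$-unsatisfiable. Call $u\ge0$ *simple* if it has at most one nonzero entry in each block. We claim that

$$
u^TLu\ge\frac\delta9\|u\|^2\qquad\text{for every simple }u. \tag{6}
$$

Let $u$ have the entries $z_v\ge0$ at the positions $(v,a_v)$, and let $\chi$ be the indicator vector of these positions. Define a seminorm by $|b|_*^2=\sum_{e\ne0}\|(I-C_e)Y_eb\|^2$. Let $\pi_e$ be the fraction of the clauses in $V_e$ whose label sets $e$ true.

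Give each variable its majority value. Every clause violated by this assignment has a label that disagrees with it on some variable. Hence

$$
|\chi|_*^2=\sum_{e\neq0}|V_e|\pi_e(1-\pi_e)\ge\frac12\sum_{e\ne0}|V_e|\min\{\pi_e,1-\pi_e\}\ge\frac{\delta\nu}2 .
$$

Let $\bar z$ be the mean of the $z_v$, and put $z'=z-\bar z\mathbf 1$. Then $u^TLu=\|z'\|^2+|u|_*^2$. Since a clause has at most three variables, $|u-\bar z\chi|_*^2\le3\|z'\|^2$. Therefore

$$
\bar z\sqrt{\delta\nu/2}\le|u|_*+\sqrt3\,\|z'\|\le2\sqrt{u^TLu}.
$$

It follows that $\|u\|^2=\nu\bar z^2+\|z'\|^2\le(8/\delta+1)\,u^TLu$, which proves (6).

*Step 2: tensor powers.* Put $\eta=\delta/90000$ and $\rho=1-(\delta/900)^2$, and let

$$
G=I-\eta L=(I-\eta\Delta)-\eta E+\eta L^-,\qquad\hat G=G+2\eta E.
$$

The matrices $I-\eta\Delta$, $E$ and $L^-$ have nonnegative entries, so $|G|\le\hat G$ entrywise. For simple $u$ we have $u^TEu=0$ and $\|u\|=\|Y_0u\|$. Since $\|L-2E\|\le100$, inequality (6) gives

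$$
\|\hat Gu\|^2\le\Big(1-\frac{2\eta\delta}9+10^4\eta^2\Big)\|u\|^2=\rho\|Y_0u\|^2. \tag{7}
$$

Every $u\ge0$ is a convex combination of simple vectors with the same block sums. By convexity, $\|\hat Gu\|^2\le\rho\|Y_0u\|^2$ for all $u\ge0$.

Let $u$ now be a nonnegative tensor in $(\mathbf R^{V\times\Sigma})^{\otimes m}$, and put $u^{(j)}=(Y_0^{\otimes j}\otimes\hat G^{\otimes(m-j)})u$. The tensors $u^{(j-1)}$ and $u^{(j)}$ arise by applying $\hat G$ and $Y_0$, respectively, along the $j$th factor of the same nonnegative tensor. Summing the last inequality over the fibres gives $\|u^{(j-1)}\|^2\le\rho\|u^{(j)}\|^2$. Thus

$$
\|\hat G^{\otimes m}u\|^2\le\rho^m\|Y_0^{\otimes m}u\|^2.
$$

Regard $b\in H^{\otimes m}$ as a family of blocks $b_v\in\mathbf R^{\Sigma^m}$, indexed by $v\in V^m$. Form $b'$ by keeping one entry of largest modulus in each block and setting the others to zero. Since $G$ is symmetric and $G^{\otimes m}b=b$,

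$$
\|b'\|^2=\langle b,b'\rangle=\langle b,G^{\otimes m}b'\rangle\le\|b\|\,\big\|\hat G^{\otimes m}|b'|\big\|\le\rho^{m/2}\|b\|\,\|b'\|.
$$

So for a $\delta$-unsatisfiable formula,

$$
\sum_{v\in V^m}\|b_v\|_\infty^2\le\rho^m\|b\|^2\qquad(b\in H^{\otimes m}). \tag{8}
$$

Choose $m_0$ with $\rho^{m_0}\le1/4$, and put $\ell=\lfloor m/m_0\rfloor$. Then $m/(2m_0)\le\ell\le m$ and $4^\ell\rho^m\le1$.

*Step 3: test vectors at $\ell$ sparsity levels.* Identify $\Sigma^m$ with a subset of the field $\mathbf F$ with $8^m$ elements. There are $R=2^{12m}$ polynomials of degree at most $3$ over $\mathbf F$. For $j=1,\dots,\ell$, fix a map $\zeta_j:\mathbf F\to\{-1,0,1\}$ that takes each of the values $\pm1$ on exactly a fraction $4^{-j}/2$ of $\mathbf F$.

Form a list $Z$ as follows. For each level $j$ and each such polynomial $p$, include $4^j$ copies of the vector $(\zeta_j(p(a)))_{a\in\Sigma^m}$. Then $R\le|Z|\le2^{14m+1}$. For each $a$, exactly $\ell R/2$ members $z$ of $Z$ have $z_a=1$.

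Put $\Gamma(y)=(\|y\|^2+4^\ell\|y\|_\infty^2)^{1/2}$. We claim that for every $y\in\mathbf R^{\Sigma^m}$ and every sublist $Z'$ of $Z$,

$$
\sum_{z\in Z'}|\langle y,z\rangle|\le7\,\Gamma(y)\sqrt{R|Z'|}. \tag{9}
$$

By polynomial interpolation, the coordinates of a uniformly random member $z$ of level $j$ are four-wise independent. Each is symmetric and is nonzero with probability $4^{-j}$. Hence

$$
\mathbf E\langle y,z\rangle^2=4^{-j}\|y\|^2,\qquad\mathbf E\langle y,z\rangle^4\le3\cdot16^{-j}\|y\|^4+4^{-j}\|y\|_\infty^2\|y\|^2\le3\cdot16^{-j}\Gamma(y)^4.
$$

Level $j$ has $4^jR$ members. Put $W=|Z'|/R$, which we may assume positive. By the second moment, level $j$ contributes at most $2^jR\,\Gamma(y)$ to the sum in (9). By Hölder's inequality and the fourth moment, it also contributes at most $3^{1/4}2^{-j/2}W^{3/4}R\,\Gamma(y)$.

Use the first bound when $2^j\le\sqrt W$ and the second otherwise. The total is at most

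$$
\Big(2+\frac{3^{1/4}}{1-2^{-1/2}}\Big)\sqrt W\,R\,\Gamma(y)\le7\sqrt W\,R\,\Gamma(y),
$$

which is (9).

*Step 4: the matrix.* Order $V$. Let $\mathcal U$ be the set of nondecreasing tuples in $V^m$, and put $U=|\mathcal U|=\binom{\nu+m-1}m$. Let $\mu_v$ be the number of distinct rearrangements of $v\in\mathcal U$. Put

$$
\mu=\frac{\nu^m}{2U},\qquad r_v=\lfloor\mu_v/\mu\rfloor.
$$

Since $\sum_v\mu_v=\nu^m$, we have $U\le\sum_vr_v\le2U$.

The indices of $P$ are the triples $\omega=(v,r,z)$ with $v\in\mathcal U$, $1\le r\le r_v$, and $z$ a member of $Z$. Their number $n$ lies between $2^{12m}U$ and $2^{16m}U$. Let $\phi_\omega$ be the tensor whose block $v$ equals $z$ and whose other blocks vanish. Let $\Pi$ be the orthogonal projector onto the symmetric tensors in $H^{\otimes m}$. Define

$$
P_{\omega\omega'}=\frac\mu{98R}\langle\phi_\omega,\Pi\phi_{\omega'}\rangle .
$$

Then $P\succeq0$, and

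$$
d^TPd=\frac\mu{98R}\ \max_{\Pi b=b,\ \|b\|\le1}\Big(\sum_{\omega=(v,r,z)}d_\omega\langle b_v,z\rangle\Big)^2. \tag{10}
$$

The projector $\Pi_H$ onto $H$ is rational and computable in polynomial time. The projector $\Pi$ is the product of $\Pi_H^{\otimes m}$ and the symmetrizer. So each entry of $\Pi$ is $1/m!$ times the permanent of an $m\times m$ matrix of entries of $\Pi_H$. Ryser's formula evaluates this permanent in time $2^m\operatorname{poly}(\nu,m)$. An entry of $P$ involves at most $49^m$ entries of $\Pi$. Since $n\ge2^{12m}U$, the construction takes time polynomial in $n$ and $\nu$.

*Step 5: verification.* Suppose that the formula is satisfiable, and take $\chi\in H$ from Step 1. The unit tensor $b=\nu^{-m/2}\chi^{\otimes m}$ satisfies $\Pi b=b$. Each block $b_v$ has a single nonzero entry, equal to $\nu^{-m/2}$, at some position $a(v)$.

Put $d_{(v,r,z)}=1$ if $z_{a(v)}=1$, and $d_{(v,r,z)}=0$ otherwise. Then $\|d\|^2\ge\ell RU/2$, and (10) gives

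$$
d^TPd\ge\frac\mu{98R}\cdot\frac{\|d\|^4}{\nu^m}\ge\frac\ell{392}\|d\|^2.
$$

This proves (a) with $\beta=1/(784m_0)$.

Suppose that the formula is $\delta$-unsatisfiable, and let $b$ be admissible in (10). By symmetry of $b$, the number $\Gamma(b_v)$ does not change when $v$ is rearranged. So (8) gives

$$
\sum_{v\in\mathcal U}r_v\Gamma(b_v)^2\le\frac1\mu\sum_{v\in V^m}\Gamma(b_v)^2\le\frac{1+4^\ell\rho^m}\mu\le\frac2\mu .
$$

Let $d\in\{-1,0,1\}^n$. For each pair $(v,r)$, apply (9) to the sublist on which $d_{(v,r,z)}\ne0$. Summing over the pairs and using Cauchy–Schwarz, we obtain

$$
\Big(\sum_\omega d_\omega\langle b_v,z\rangle\Big)^2\le49R\,\|d\|^2\sum_{v\in\mathcal U}r_v\Gamma(b_v)^2\le\frac{98R}\mu\|d\|^2.
$$

Together with (10), this proves (b). ∎

**Proof of Theorem 4.1** Take $P$ from Proposition 4.2, and let

$$
f(x)=\tfrac12\sum_ix_i-\tfrac12x^TPx,\qquad S=\{0,1\}^n,\quad\bar x=0,\quad Q=0.
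$$

Here $c(d)=\frac12\|d\|^2$ on $T$. So $\theta^*\ge1$ for a $\delta$-unsatisfiable formula, and $\theta^*\le1/(\beta m)$ for a satisfiable one.

Suppose that $\beta m\ge2\gamma(n)$. A necessary test then distinguishes the two cases. So does a sufficient test, after $P$ is multiplied by $2/(\beta m)$. It remains to choose $m$.

Case (i). Take $\delta$ from the PCP theorem, and let $m$ be a large constant. Then $n$ is polynomial in $\nu$, so P = NP.

Case (ii). Take the same $\delta$ and $m=\lceil(\ln\nu)^{1/\varepsilon}\rceil$. Since $n\le2^{16m}\nu^m$, we have $\log n=O(m^{1+\varepsilon})$. Hence $\gamma(n)=O(m^{1-\varepsilon^2})=o(m)$, and the running time is quasi-polynomial in $\nu$.

Case (iii). Suppose that Gap-ETH holds with constants $\delta$ and $\varepsilon_0$. Fix a rational $\lambda\in(0,1)$ and take $m=\lceil\lambda\nu\rceil$. Then $2^m\le n\le(2^{19}/\lambda)^m$, so $\gamma(n)=o(m)$ as $\nu\to\infty$. The running time is $2^{O(\lambda\log(2/\lambda))\nu}$ for large $\nu$, with an implied constant independent of $\lambda$. For small $\lambda$ this contradicts Gap-ETH. ∎

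***Remark* 5** The hard objectives are concave, so $\theta^*$ does not change if any of the binary variables are allowed to range over $[0,1]$. Theorem 4.1 therefore also holds for continuous and for mixed boxes.

The same reduction determines the order of approximability of the positive semidefinite ratio problem of [11].

**Corollary 4.3** For rational $P\succeq0$, the maximum of $d^TPd/\|d\|^2$ over $\{-1,0,1\}^n\setminus\{0\}$ can be approximated within a factor $O(\log n)$ in polynomial time. Under Gap-ETH, it cannot be approximated within a factor $o(\log n)$ in polynomial time.

**Proof** By (5) with equal weights, the largest eigenvalue of $P$ lies between this maximum and $2+\frac12\ln n$ times this maximum. This is the eigenvalue argument of [9–11]. The lower bound follows from Proposition 4.2, with $m$ chosen as in Case (iii) above. ∎
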